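# Approximate Capacity of Parallel Gaussian Channels With Independent States, a Weak Helper and Fast-Varying Gain Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ parallel Gaussian channels with independent Gaussian states and a multi-antenna helper that knows the states noncausally. The helper knows its channel gains only up to Gaussian errors, which are i.i.d. in time and known to the receivers. The helper is weak: at each receiver, the state and the desired signal are both at least as strong as the helper's signal plus noise. For arbitrary gains and error variances, we determine the capacity region up to a gap of order $\log\log P_0$, where $P_0$ is the helper's power. The outer bound remains valid if the helper also knows the messages, the past gains and the past outputs. For a single-antenna helper, we determine the sum capacity within a constant per link, including a $\log\log P_0$ term. For two equally strong links, one with an exactly known gain, we determine the whole region within a constant. Beyond a threshold, help on the uncertain link has an exponential cost on the other link.

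## I. Introduction

Several device-to-device links suffer interference from different base stations. A central unit knows the interfering signals in advance and transmits a signal of its own to counteract them. Cancellation takes place over the air, so the central unit needs its gains to the receivers, and it can only estimate them. We ask how much help survives the estimation error, and how that help can be divided among the links.

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known noncausally to the encoder, and Costa [2] showed that an additive Gaussian state then costs nothing. The case in which only a helper knows the state was studied in [3]–[6]. Duan, Liang, Khisti and Shamai [7] considered parallel channels with a common helper and infinite state power. Dikshtein, Duan, Liang and Shamai [8], [9] treated two channels with independent states of finite power. They found segments of the capacity boundary and called for new outer bounds. All of these helper models assume exactly known gains.

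Uncertain gains are hard to handle even for one link. Rini and Shamai [10] approximated the capacity of a dirty paper channel with a fast-fading state for several fading laws, but left Gaussian fading open. For broadcast channels without states, Davoodi and Jafar [11] proved that the multiplexing gain collapses under finite-precision channel knowledge. Maddah-Ali and Tse [12] showed that delayed knowledge restores part of it. Broadcast converses do not settle the helper problem: a broadcast transmitter keeps one degree of freedom without channel knowledge, whereas we show that a weak helper keeps none.

We obtain three results for a weak helper and i.i.d. Gaussian gain errors.

1. For any number of links and antennas, dirty paper coding that treats the errors as noise achieves the capacity region within a doubly logarithmic gap. Message knowledge, delayed gain knowledge and output feedback together add no more than this gap.
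2. For a single-antenna helper, we find the sum capacity within a constant per link. The doubly logarithmic term is present, and it is shared by the whole network.
3. For a single-antenna helper and two equally strong links, one with a known gain, we find the region within a constant. Time sharing can be worse by an unbounded amount.

The converse combines receiver cooperation with the telescoping step of [1] and a collision estimate. That estimate is a continuous form of the second-moment arguments of Córdoba [13] and of [11], written as a Shtarkov integral [14]. The scheme that attains the doubly logarithmic term adapts the planar Besicovitch set of Schoenberg and Keich [15]. A term of the same form appears in the noncoherent fading capacity of Lapidoth and Moser [16], although our receivers know the gains.

## II. Notations and Problem Formulation

Logarithms are to base 2, except for $\ln$. We write $x^+=\max\{x,0\}$, and $|x|$ for the Euclidean norm. The letter $c$ denotes an absolute constant that may change from line to line. For a nonempty set $\mathcal K\subseteq[1:K]$, we write $S_{\mathcal K}=(S_k)_{k\in\mathcal K}$. A region $\mathcal A$ is *within $g$ bits of* $\mathcal B$ if $((R_k-g)^+)_k\in\mathcal B$ for every $R\in\mathcal A$.

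The helper has $m$ antennas. At time $i$, receiver $k$ observes
$$
Y_{k,i}=(\eta_k+\varepsilon_kG_{k,i})^{\mathsf T}X_{0,i}+X_{k,i}+S_{k,i}+Z_{k,i}. \tag{1}
$$
The nominal gain $\eta_k\in\mathbb R^m$ and the error level $\varepsilon_k\ge0$ are known to everyone. The errors $G_{k,i}\sim\mathcal N(0,I_m)$, the states $S_{k,i}\sim\mathcal N(0,Q_k)$ and the noises $Z_{k,i}\sim\mathcal N(0,1)$ are all independent. The inputs satisfy $\frac1n\sum_i\mathbb E|X_{k,i}|^2\le P_k$ for $k=0,\dots,K$, with $P_0>0$. The model of [8] is the case $K=2$, $m=1$, $\varepsilon_1=\varepsilon_2=0$.

The messages $M_k$ are uniform on $[1:2^{nR_k}]$, and are independent of each other and of the errors, states and noises. A code consists of

- a helper encoder that maps the $K$ state sequences to $X_0^n$;
- for each $k$, an encoder that maps $M_k$ to $X_k^n$;
- for each $k$, a decoder that estimates $M_k$ from $(Y_k^n,G_k^n)$.

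The capacity region $\mathcal C$ is the closure of the set of rate tuples attainable with vanishing average error probability.

We prove the outer bounds for an *enhanced network*, with capacity region $\mathcal C^+\supseteq\mathcal C$. In it, the helper and the transmitters also know all messages and all past errors. The helper knows all past outputs, and transmitter $k$ knows the past outputs of receiver $k$. Every receiver knows all errors.

**Throughout the paper we assume the weak-helper condition**
$$
1+s_k^2P_0\le\min\{P_k,Q_k\}\quad\text{for all }k,\qquad s_k^2\triangleq|\eta_k|^2+\varepsilon_k^2. \tag{2}
$$
It allows arbitrarily large state powers. Let
$$
B_k=\tfrac12\log(1+P_k/Q_k).
$$
This is within half a bit of the capacity of link $k$ when the helper is silent, so $R_k-B_k$ measures the help given to that link.

## III. Main Results

### A. Outer and Inner Bounds

Let $\rho_j=2^{-j}\sqrt{P_0}$, and let
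$$
N=\Big\lceil\big(\log(\max_k\varepsilon_k\sqrt{P_0})\big)^+\Big\rceil
$$
be the least integer $j\ge0$ with $\varepsilon_k\rho_j\le1$ for all $k$. Define
$$
f_{\mathcal K}(j)=\frac12\log\det\Big(I_m+\sum_{k\in\mathcal K}\frac{\rho_j^2\,\eta_k\eta_k^{\mathsf T}}{1+\varepsilon_k^2\rho_j^2}\Big).
$$
This quantity is nonincreasing in $j$.

**Proposition 1.** Under (2), every $R\in\mathcal C^+$ satisfies, for every $\mathcal K$,
$$
\sum_{k\in\mathcal K}(R_k-B_k)\le\log\sum_{j=0}^N2^{f_{\mathcal K}(j)}+3|\mathcal K|+3m+4. \tag{3}
$$

*Proof.* See Appendix A. ∎

Up to a constant, $f_{\mathcal K}(j)$ is the help available at amplitude $\rho_j$ when the errors are treated as noise. The sum over $j$ allows the helper to work at many amplitudes at once.

The first inner bound uses one amplitude. Let
$$
\mathcal P=\Big\{r\in\mathbb R_+^K:\ \sum_{k\in\mathcal K}r_k\le f_{\mathcal K}(0)\text{ for all }\mathcal K\Big\}.
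$$

**Proposition 2.** Under (2), for every $r\in\mathcal P$, the tuple with $R_k=(B_k+r_k-5-\log K)^+$ belongs to $\mathcal C$.

The second inner bound uses many amplitudes. For $m=1$, define the increasing concave function
$$
\lambda_k(z)=\frac{s_k}{\varepsilon_k}\ln(1+\varepsilon_kz),
$$
with $\lambda_k(z)=|\eta_k|z$ if $\varepsilon_k=0$. Put $\Lambda_k=\lambda_k(\sqrt{P_0})$.

**Proposition 3.** Assume (2) and $m=1$. Fix $k$, $A>0$ and $\tilde A\ge0$ with $A+\tilde A\le\sqrt{P_0}$. There is a map $x:\mathbb R\to[-A,A]$ with the following property. If the helper sends $x(S_k)+\tilde X$ in each channel use, where $\tilde X$ is any function of the current states with $|\tilde X|\le\tilde A$, then link $k$ supports a rate of at least
$$
B_k+\log\Big(1+\lambda_k\Big(\frac{A}{1+s_k\tilde A}\Big)\Big)-c .
$$
At the same time, every other link $l$ supports at least $B_l-2$.

*Proofs.* See Appendix B. ∎

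The map $x$ cancels each binary digit of the state as if the gain had a slightly different value. Whatever the true gain is, the digits near some depth are cancelled very accurately. The receiver knows this depth. The coarser digits are discrete, so their poor cancellation adds no entropy, and the much finer digits are too small to matter.

### B. Capacity Region Characterization

Let $\mathcal R=\{R\in\mathbb R_+^K:\ R_k\le B_k+r_k\text{ for all }k,\text{ for some }r\in\mathcal P\}$.

**Theorem 1.** Assume (2). For all $K$, $m$, $(\eta_k)$ and $(\varepsilon_k)$:

- $\mathcal R$ is within $5+\log K$ bits of $\mathcal C$;
- $\mathcal C^+$ is within $\log(N+1)+3m+7$ bits of $\mathcal R$.

*Proof.* The first claim is Proposition 2. For the second, put $r_k=(R_k-B_k-\log(N+1)-3m-7)^+$. The logarithm in (3) is at most $f_{\mathcal K}(0)+\log(N+1)$. Apply (3) to the indices in $\mathcal K$ with $r_k>0$. Since $f_{\mathcal K}(0)$ increases with $\mathcal K$, this gives $r\in\mathcal P$. ∎

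The next theorem shows that the term $\log(N+1)$ cannot be removed.

**Theorem 2.** Assume (2) and $m=1$. The sum capacity of either network differs by at most $cK$ from
$$
\sum_{k=1}^KB_k+\log\big(1+\max_k\Lambda_k\big).
$$

*Proof.* For achievability, apply Proposition 3 with $A=\sqrt{P_0}$ to the link with the largest $\Lambda_k$.

For the converse, note that $\ln(1+y)-\ln(1+y/2)\ge\frac14\min\{1,y\}$. Telescoping gives
$$
\sum_{j\ge0}\min\{1,2^{-j}y\}\le4\ln(1+y).
$$
In particular $N\le4\Lambda_{k^*}$, where $k^*$ maximizes $\varepsilon_k$. Since $2^{f_{\mathcal K}(j)}\le1+\sum_{k\in\mathcal K}|\eta_k|\min\{\rho_j,1/\varepsilon_k\}$, we obtain
$$
\sum_{j=0}^N2^{f_{\mathcal K}(j)}\le1+4\Lambda_{k^*}+4\sum_{k\in\mathcal K}\Lambda_k. \tag{4}
$$
Insert (4) into (3) with $\mathcal K=[1:K]$. ∎

When the links differ in the quality of their gain estimates, the boundary of the region is curved.

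**Theorem 3.** Assume (2), $m=1$, $K=2$ and $P_0\ge1$. Let $\eta_1^2+\varepsilon_1^2=1$ with $\varepsilon_1>0$, and let $\eta_2=1$, $\varepsilon_2=0$. Let $\mathcal R^*$ be the set of nonnegative pairs such that, for some $z\in[1,\sqrt{P_0}]$,
$$
R_1\le B_1+\log\Big(1+\frac{\ln(1+\varepsilon_1z)}{\varepsilon_1}\Big),\qquad
R_2\le B_2+\log\frac{\sqrt{P_0}}{z}.
$$
Then $\mathcal R^*$ is within $c$ bits of $\mathcal C$, and $\mathcal C^+$ is within $c$ bits of $\mathcal R^*$.

*Proof.* See Appendix C. ∎

**Remark 1.** It is suggested in [8] that correlated states are easier to mitigate. Our bounds limit this effect. Suppose the states are jointly Gaussian, and let $\Sigma_{\mathcal K}$ be the nonsingular matrix of correlation coefficients of $S_{\mathcal K}$. The inner bounds use only the marginal laws of the states. In the outer bound, only the quantity $a_0$ of Appendix A changes, and the right side of (3) increases by $-\frac12\log\det\Sigma_{\mathcal K}$.

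### C. Examples

In these examples $P_0\to\infty$, and $P_k=Q_k$ grow so that (2) holds.

*Improving estimates.* Let the $\eta_k$ be fixed and span a space of dimension $q$. Let $\varepsilon_k^2=P_0^{-\beta}$ with $0\le\beta\le1$. By Theorem 1, the sum capacity of either network is $\frac{q\beta}{2}\log P_0+O(\log\log P_0)$.

*Fixed precision.* Let $m=1$, with $K$ and all $\eta_k$ and $\varepsilon_k>0$ fixed. The region $\mathcal R$ stays bounded, but by Theorem 2 the sum capacity is $\log\log P_0+O(1)$.

*An exponential price.* In Theorem 3, take $\eta_1=0$ and $\varepsilon_1=1$. For large $r$, giving $r$ bits to link 1 costs link 2 on the order of $2^r$ bits. At $z=P_0^{1/4}$, link 2 keeps half of its largest rate, and link 1 gets its largest rate up to a constant. Time sharing with the same rate on link 2 gives link 1 only about half of its largest rate.

We have not optimized the constants, so the last two effects are asymptotic statements.

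## IV. Conclusion

For a weak helper with i.i.d. Gaussian gain errors, the accuracy of the current gain estimates determines the capacity region up to a doubly logarithmic term. Past gains, feedback and message knowledge cannot substitute for that accuracy. We resolved the doubly logarithmic term for the single-antenna sum capacity and for a class of two-link regions.

A constant-gap description of the whole region in general remains open here. Our results also do not cover helpers that violate (2), errors that stay constant over many channel uses, or the exact tightness conjectured in [8] for known gains.

## Appendix A: Proof of Proposition 1

**Reduction to one letter.** Fix a code for the enhanced network and a set $\mathcal K$. Let $M$ denote all messages and $G_i$ all errors at time $i$. By Minkowski's inequality and (2), the average power of $Y_k^n$ is at most
$$
\Big(\sqrt{P_k}+\sqrt{Q_k}+\sqrt{1+s_k^2P_0}\Big)^2\le\tfrac92(P_k+Q_k).
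$$
Fano's inequality therefore gives
$$
n\sum_{k\in\mathcal K}R_k\le\frac n2\sum_{k\in\mathcal K}\log\big(9\pi e(P_k+Q_k)\big)-h(Y_{\mathcal K}^n|M,G^n)+o(n). \tag{5}
$$

Define
$$
a_i=h(Y_{\mathcal K}^i,S_{\mathcal K,i+1}^n|M,G^i),\qquad
T_{\mathcal K,i}=(M,G^{i-1},Y_{\mathcal K}^{i-1},S_{\mathcal K,i+1}^n).
$$
Then $a_0=\frac n2\sum_{k\in\mathcal K}\log(2\pi eQ_k)$ and $a_n=h(Y_{\mathcal K}^n|M,G^n)$. These entropies are finite, because the second moments are finite and each output contains fresh noise.

The error $G_i$ is independent of $(M,G^{i-1},Y^{i-1},S^n)$, even with feedback. The chain rule thus gives
$$
a_{i-1}-a_i=h(S_{\mathcal K,i}|T_{\mathcal K,i})-h(Y_{\mathcal K,i}|T_{\mathcal K,i},G_i).
$$
For $k\in\mathcal K$, the input $X_{k,i}$ is a function of $T_{\mathcal K,i}$, so it can be subtracted from $Y_{k,i}$.

Choose a uniform random time, and drop the time subscripts. Let $T_{\mathcal K}$ consist of this time and the corresponding $T_{\mathcal K,i}$. Write $X=X_0$ and
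$$
W_k=(\eta_k+\varepsilon_kG_k)^{\mathsf T}X+S_k+Z_k.
$$
Summing over $i$ and using (5), we obtain
$$
\sum_{k\in\mathcal K}(R_k-B_k)\le\Gamma_{\mathcal K}+1.1|\mathcal K|+o(1),\qquad
\Gamma_{\mathcal K}\triangleq h(S_{\mathcal K}|T_{\mathcal K})-h(W_{\mathcal K}|T_{\mathcal K},G). \tag{6}
$$
Here $(G,Z)$ is independent of $(T_{[1:K]},S,X)$, and $\mathbb E|X|^2\le P_0$. Each $T_{\mathcal K}$ is a function of $T_{[1:K]}$.

**The collision estimate.** Using independent randomness, draw $X'$ from the conditional law of $X$ given $(T_{\mathcal K},W_{\mathcal K},G)$. Put $D=X-X'$. Its second moment is twice a minimum mean square error, so $\mathbb E|D|^2\le2P_0$.

Let $\phi(\cdot\,;a,v)$ be the normal density with mean $a$ and variance $v$, and set
$$
\kappa(u|d)=\prod_{k\in\mathcal K}\phi\big(u_k;\ \eta_k^{\mathsf T}d,\ 1+\varepsilon_k^2|d|^2\big).
$$

**Lemma 1.** Suppose $\psi$ is a probability density and $F\ge0$ satisfies $2^{-F(d)}\kappa(u|d)\le\psi(u)$ for all $u,d$. Then $\Gamma_{\mathcal K}\le\mathbb EF(D)$.

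*Proof.* Condition on $T_{\mathcal K}$ and omit the subscript $\mathcal K$. Let $\mu$ be the law of $X$, let $p_S$ be the density of $S$, and let $q(\cdot|x)$ be the density of $S+Z$ given $X=x$. Write $W=H_GX+S+Z$.

The density of $W$ given $G$ is $p(w|G)=\int q(w-H_Gx'|x')\,\mu(dx')$. By Bayes' rule, $X'$ has conditional law
$$
\frac{q(S+U_{x'}|x')}{p(W|G)}\,\mu(dx'),\qquad U_{x'}=H_G(X-x')+Z.
$$
For fixed $x'$, the density of $U_{x'}$ given $(X,S)$ is $\kappa(\cdot|X-x')$. Hence
$$
\begin{aligned}
\mathbb E\Big[\frac{p(W|G)}{p_S(S)}2^{-F(D)}\Big]
&=\mathbb E\Big[\frac1{p_S(S)}\iint q(S+u|x')\,2^{-F(X-x')}\kappa(u|X-x')\,du\,\mu(dx')\Big]\\
&\le\iiint q(s+u|x')\,\psi(u)\,ds\,du\,\mu(dx')=1.
\end{aligned}
$$
Average over $T_{\mathcal K}$ and apply Jensen's inequality to the logarithm. ∎

**Choice of $\psi$.** Let $j(d)$ be the largest $j\in[0:N]$ with $|d|\le\rho_j$, or $0$ if there is none. Let $l(d)$ be the least integer $l\ge0$ with $|d|\le2^l\rho_0$. Let $p_J$ be the law of $J=j(D)$.

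For $j\in[0:N]$ and $l\ge0$, put $t=2^l\rho_j$. Let $\psi_{j,l}(u)$ be the average of
$$
\prod_{k\in\mathcal K}\phi\big(u_k;\ \eta_k^{\mathsf T}\hat d,\ 2(1+\varepsilon_k^2t^2)\big) \tag{7}
$$
over $\hat d$ uniform on the ball of radius $2t$ about the origin. Set $\psi=\sum_{j,l}p_J(j)2^{-l-1}\psi_{j,l}$.

Fix $d$, and take $j=j(d)$ and $l=l(d)$. Then $|d|\le t$. Moreover, either $|d|>t/2$, or $t=\rho_N$ and so $\varepsilon_kt\le1$. In both cases the variances $v_k=1+\varepsilon_k^2|d|^2$ and $\hat v_k=2(1+\varepsilon_k^2t^2)$ satisfy
$$
\hat v_k\le8v_k,\qquad \hat v_k-v_k\ge1+\varepsilon_k^2\rho_j^2.
$$
For $\hat v>v$, maximizing over $u$ gives
$$
\frac{\phi(u;a,v)}{\phi(u;\hat a,\hat v)}\le\sqrt{\frac{\hat v}{v}}\,\exp\frac{(a-\hat a)^2}{2(\hat v-v)}.
$$
Consequently $\kappa(u|d)$ is at most $8^{|\mathcal K|/2}\sqrt e$ times (7) for every $\hat d$ in the ellipsoid
$$
\frac{|\hat d-d|^2}{\rho_j^2}+\sum_{k\in\mathcal K}\frac{(\eta_k^{\mathsf T}(\hat d-d))^2}{1+\varepsilon_k^2\rho_j^2}\le1.
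$$
This ellipsoid lies in the ball of radius $2t$ and fills a fraction $2^{-f_{\mathcal K}(j)-m(l+1)}$ of it. Lemma 1 therefore applies with
$$
F(d)=f_{\mathcal K}(j(d))-\log p_J(j(d))+(m+1)(l(d)+1)+1.5|\mathcal K|+1.
$$

If $l=l(d)\ge1$, then $l\le4^{l-1}<|d|^2/P_0$. Hence $\mathbb E\,l(D)\le2$, and
$$
\Gamma_{\mathcal K}\le\mathbb Ef_{\mathcal K}(J)+H(J)+1.5|\mathcal K|+3m+4. \tag{8}
$$
By Jensen's inequality, $\mathbb Ef_{\mathcal K}(J)+H(J)\le\log\sum_j2^{f_{\mathcal K}(j)}$. Combining this with (6) proves (3). ∎

## Appendix B: Proofs of Propositions 2 and 3

In each scheme, the helper applies a fixed function to the current states, with $|X_0|^2\le P_0$. Each link is then a memoryless channel. Gaussian codebooks simultaneously achieve the rates
$$
I_k=h(Y_k|G_k)-h(W_k|G_k),
$$
where $X_k\sim\mathcal N(0,P_k)$ and $W_k=Y_k-X_k$.

**Lemma 2.** Under (2), $I_k\ge B_k-2$. Suppose further that $W_k=L\Xi+V+E$, where

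- $0<L\le2\sqrt{Q_k}$, and $\Xi$ is integer valued with $|L\Xi-S_k|\le\sqrt{Q_k}$;
- given $G_k$, the variable $V$ takes at most $b(G_k)$ values;
- $\mathbb E[E^2|G_k]\le\delta(G_k)^2$.

Then
$$
I_k\ge B_k+\mathbb E\log\frac{L}{b(G_k)\delta(G_k)}-5.
$$

*Proof.* By (2), $\mathbb E(Y_k-S_k)^2\le2P_k$. Therefore
$$
h(Y_k|G_k)=h(S_k)+h(Y_k|S_k,G_k)-h(S_k|Y_k,G_k)\ge h(S_k)+h(X_k)-\tfrac12\log(4\pi eP_k).
$$
Also $h(Y_k|G_k)\ge h(X_k)$. Since $\max\{P_k,Q_k/2\}\ge(P_k+Q_k)/3$, it follows that
$$
h(Y_k|G_k)\ge\tfrac12\log\big(2\pi e(P_k+Q_k)/3\big).
$$
The first claim follows from $\mathbb EW_k^2\le4Q_k$.

For the second, add to $\Xi$ an independent variable uniform on $[-\frac12,\frac12]$. The sum has differential entropy $H(\Xi)$ and second moment at most $9Q_k/L^2$. Thus
$$
h(W_k|G_k)\le\tfrac12\log\frac{18\pi eQ_k}{L^2}+\mathbb E\log b+\tfrac12\mathbb E\log(2\pi e\delta^2).
$$
Subtract, and use $\frac12\log(54\pi e)<5$. ∎

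**Proof of Proposition 2.** The map $\mathcal K\mapsto f_{\mathcal K}(0)$ is monotone and submodular. By Edmonds' theorem [17], every point of $\mathcal P$ is dominated by a convex combination of the vectors of successive increments of this map along orderings of the links. By time sharing and relabeling, it suffices to treat the order $1,\dots,K$.

Put
$$
\sigma_k^2=1+\varepsilon_k^2P_0,\qquad
\Phi_k=P_0^{-1}I_m+\sum_{l<k}\frac{\eta_l\eta_l^{\mathsf T}}{\sigma_l^2},\qquad
g_k=\frac{\eta_k^{\mathsf T}\Phi_k^{-1}\eta_k}{\sigma_k^2}.
$$
The increments are $r_k=\frac12\log(1+g_k)$.

If $g_k<1$, set $w_k=0$. For such links the bound $I_k\ge B_k-2$ suffices. Otherwise set $w_k=\Phi_k^{-1}\eta_k/(\sigma_k\sqrt{g_k})$. Then $w_k^{\mathsf T}\Phi_kw_k=1$, so
$$
|w_k|^2\le P_0,\qquad |\eta_l^{\mathsf T}w_k|\le\sigma_l\quad(l<k),\qquad \eta_k^{\mathsf T}w_k=\sigma_k\sqrt{g_k}.
$$

The helper sends $X_0=\sum_k\alpha_kw_k$ with $|\alpha_k|\le1/K$, which meets the power constraint. It chooses the coefficients successively so that, whenever $g_k\ge1$,
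$$
S_k+\eta_k^{\mathsf T}\sum_{l\le k}\alpha_lw_l\in L_k\mathbb Z,\qquad L_k=\frac{2\sigma_k\sqrt{g_k}}K.
$$
This lattice point is within $|\eta_k|\sqrt{P_0}\le\sqrt{Q_k}$ of $S_k$, and $L_k\le2\sqrt{Q_k}$. The rest of $W_k$ is
$$
E=\eta_k^{\mathsf T}\sum_{l>k}\alpha_lw_l+\varepsilon_kG_k^{\mathsf T}X_0+Z_k,\qquad \mathbb EE^2\le2\sigma_k^2.
$$
Lemma 2 with $b=1$, together with Jensen's inequality, gives
$$
I_k\ge B_k+\tfrac12\log(2g_k)-\log K-5\ge B_k+r_k-\log K-5.\qquad∎
$$

**Proof of Proposition 3.** The claim for the other links is part of Lemma 2. Drop the index $k$, and assume $s>0$, since otherwise $\lambda=0$ and Lemma 2 suffices. Put
$$
\gamma=\eta+\varepsilon G,\qquad \nu=1+s\tilde A,\qquad y=\varepsilon A/\nu.
$$
Let $n_0=\lfloor\log_4y\rfloor$ if $y\ge4$, and $n_0=1$ otherwise. Let $L=sA/n_0$, so that $L\le\sqrt Q$.

*The map.* For $j\in[1:n_0]$, define
$$
\varphi_j=\frac{\pi(j-\frac12)}{n_0}-\frac\pi2,\qquad \theta_j=\frac{\eta+\varepsilon\tan\varphi_j}{s^2}.
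$$
Since $\cos\varphi_j\ge1/n_0$, we have $|\theta_j|\le n_0/s$. Expand
$$
S=L\lfloor S/L\rfloor+\sum_{j=1}^{n_0}d_j,
$$
where $d_j\in\{0,2^{-j}L\}$ for $j<n_0$ and $0\le d_{n_0}<2^{1-n_0}L$. Set $x(S)=-\sum_j\theta_jd_j$. Then $|x(S)|\le A$, and
$$
W=L\lfloor S/L\rfloor+\sum_j(1-\gamma\theta_j)d_j+\gamma\tilde X+Z. \tag{9}
$$

*The matched depth.* Almost surely $\gamma\ne0$. Define $\varphi\in(-\frac\pi2,\frac\pi2)$ by $\tan\varphi=(\varepsilon-\eta G)/\gamma$. Direct calculation gives
$$
1-\gamma\theta_j=\frac{\varepsilon\gamma}{s^2}(\tan\varphi-\tan\varphi_j),\qquad
\cos^2\varphi=\frac{\gamma^2}{s^2(1+G^2)}.
$$
Choose $j^*=j^*(G)$ with $|\varphi-\varphi_{j^*}|\le\pi/(2n_0)$. For $j=j^*+i$ with $i\ge0$, put $\omega_i=\pi(i+\frac12)$. Then $|\varphi-\varphi_j|\le\omega_i/n_0$, and hence $\cos\varphi\le(1+\omega_i)\cos\varphi_j$.

Using $|\tan\varphi-\tan\varphi_j|\le|\varphi-\varphi_j|/(\cos\varphi\cos\varphi_j)$, we obtain
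$$
|1-\gamma\theta_j|\le\omega_i(1+\omega_i)\frac{\varepsilon\xi}{sn_0},\qquad
\xi\triangleq\frac{s(1+G^2)}{|\gamma|}\ge\sqrt{1+G^2}.
$$

*The rate.* In (9), take $V=\sum_{j<j^*}(1-\gamma\theta_j)d_j$. Given $G$, it takes at most $b=2^{j^*-1}$ values. The conditional root mean square of $\gamma\tilde X+Z$ is at most $\nu\sqrt{1+G^2}\le\nu\xi$. Since $d_j\le2^{1-j}L$ and $\sum_{i\ge0}2^{-i}\omega_i(1+\omega_i)<94$, Lemma 2 applies with
$$
\frac{b\delta}L\le\xi\Big(\frac{94\varepsilon}{sn_0}+\frac{2^{n_0-1}n_0\nu}{sA}\Big). \tag{10}
$$

There are two cases.

- If $y\ge4$, then $2^{n_0-1}n_0^2\le4^{n_0}\le y$, so the bracket in (10) is at most $95\varepsilon/(sn_0)$. Also $\lambda(A/\nu)\le3n_0s/\varepsilon$.
- If $y<4$, the bracket is at most $377\nu/(sA)$. Also $\lambda(A/\nu)\le sA/\nu$.

In both cases $b\delta/L\le377\xi/\lambda(A/\nu)$.

It remains to show $\mathbb E\log\xi\le c$. For this it suffices that $\gamma/s$ has density at most $c$ on $[-\frac12,\frac12]$. This is clear when $|\eta|\le\varepsilon$ or $\varepsilon=0$. When $|\eta|>\varepsilon>0$, the mean of $\gamma/s$ is at distance at least $0.2$ from that interval, so the density there is at most $(s/\varepsilon)\,\phi(0.2s/\varepsilon;0,1)\le c$.

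Thus $I_k\ge B_k+\log\lambda(A/\nu)-c$. Combining this with $I_k\ge B_k-2$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Achievability.** Apply Proposition 3 to link 1 with $A=\sqrt{P_0}/2$ and $\tilde A=\sqrt{P_0}/(2z)$. Then $A/(1+\tilde A)\ge z/3$, and $\lambda_1(z/3)\ge\lambda_1(z)/3$ by concavity. This gives the bound on $R_1$ up to $c$ bits.

Choose $\tilde X\in[-\tilde A,\tilde A]$ so that $S_2+x(S_1)+\tilde X$ is a multiple of $L=\sqrt{P_0}/z$. Lemma 2 with $b=\delta=1$ gives the bound on $R_2$ up to 5 bits.

**Converse.** Let $R\in\mathcal C^+$ and $r_k=R_k-B_k$. Use the variables of Appendix A for a sufficiently long code, with $X'$, $D$ and $J$ formed for $\mathcal K=\{1\}$. Put $\bar J=\mathbb EJ$. The geometric law maximizes entropy for a given mean, so $H(J)\le\log(e(1+\bar J))$.

Since $f_{\{1\}}(j)\le\log(1/\varepsilon_1)$, inequalities (6) and (8) give
$$
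r_1\le\log\frac{1+\bar J}{\varepsilon_1}+c. \tag{11}
$$

We next bound the sum rate in terms of the same $J$. Let $\gamma=\eta_1+\varepsilon_1G_1$. We have $W_1-S_1=\gamma X+Z_1$ and $W_2-S_2=X+Z_2$. Therefore
$$
\begin{aligned}
\Gamma_{\{1,2\}}
&=h(S_1,S_2|W_1,W_2,T_{\{1,2\}},G)-h(W_1,W_2|S_1,S_2,T_{\{1,2\}},G)\\
&\overset{(a)}\le h(X+Z_2|W_1,T_{\{1\}},G)+h(Z_1-\gamma Z_2)-h(Z_1,Z_2)\\
&\overset{(b)}\le h(D+Z_2)+c.
\end{aligned}
$$
Step (a) uses the chain rule and the fact that conditioning reduces entropy. For (b), note that $X'$ is conditionally independent of $X+Z_2$ given $(W_1,T_{\{1\}},G)$, so we may condition on it and subtract it. Also $\mathbb E(Z_1-\gamma Z_2)^2=2$.

Because $\varepsilon_1\le1\le P_0$, we have $\rho_N\ge\frac12$. Also $\mathbb E[D^2/\rho_J^2]\le1+\mathbb ED^2/P_0\le3$. Hence $(D+Z_2)/\rho_J$ has second moment at most $c$, and
$$
h(D+Z_2)\le H(J)+\mathbb E\log\rho_J+c.
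$$
By (6),
$$
r_1+r_2\le\log\sqrt{P_0}-\bar J+\log(1+\bar J)+c. \tag{12}
$$

Put $z_0=2^{-r_2}\sqrt{P_0}$ and $y=\varepsilon_1z_0$. Together, (11) and (12) give
$$
2^{r_1}\le\frac c{\varepsilon_1}(1+\bar J)\min\{1,\,y2^{-\bar J}\}.
$$
The product $(1+\bar J)\min\{1,y2^{-\bar J}\}$ is at most $1.1y$ for every $y$, and at most $1+\log y$ for $y\ge2$. It is therefore at most $c\ln(1+y)$, so
$$
r_1\le\log\lambda_1(z_0)+c. \tag{13}
$$

Finally, (3) and (4) for single links give
$$
r_1\le\log\big(1+\lambda_1(\sqrt{P_0})\big)+c,\qquad r_2\le\log\sqrt{P_0}+c. \tag{14}
$$
Let $z$ be the point of $[1,\sqrt{P_0}]$ nearest to $z_0$. By (13) and (14), both inequalities defining $\mathcal R^*$ hold for this $z$ up to $c$ bits. ∎
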